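# Robustness of classifiers: the conflict between adversarial and random noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fawzi, Moosavi-Dezfooli and Frossard showed that a classifier with a nearly flat decision boundary is $\sqrt{d/m}$ times more robust inside a random $m$-dimensional subspace of $\mathbb R^d$ than it is to adversarial perturbations. For such classifiers, a gain in one noise regime is a gain in all of them. We determine how much of this picture survives for arbitrary classifiers. We construct a dataset on which every classifier misses either the optimal robustness to random noise or the optimal adversarial robustness by a factor of order $d^{1/4}$. This is the worst case: on every dataset, one classifier is within $O(d^{1/4})$ of the optimum for all $m$ at once. For a range $m_1\le m\le m_2$ with $1\ll m_1\ll m_2$, we find the unavoidable loss with its exact leading constant. The proofs rest on a curvature-free form of the $\sqrt{d/m}$ law. For every dataset, it identifies up to a constant factor all the robustness levels that a single classifier can reach.

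## 1 Introduction

A deployed classifier has to cope with accidental noise as well as with perturbations designed to fool it [1]. Fawzi, Moosavi-Dezfooli and Frossard [2] connected the two through the *semi-random* regime, in which an adversary searches a random subspace of dimension $m$. Random noise is the case $m=1$, and adversarial noise is the case $m=d$. They proved that robustness behaves as $\sqrt{d/m}$ times the distance to the decision boundary, provided that this distance times the curvature of the boundary is $O(m/d)$. One number then governs every regime. They also suggested constraining the curvature as a way to improve robustness. Their analysis leaves open what the best classifier can do in each regime, and whether the same classifier can serve all regimes.

We answer both questions, with no assumption on the decision boundary. Our contributions are the following.

- We show that **random and adversarial robustness conflict**. On a simple two-class dataset, every classifier loses a factor $\Omega(d^{1/4})$ in one of the two regimes.
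- We characterize the attainable robustness levels on any dataset, up to a factor independent of the dimension and of the number of classes. The $\sqrt{d/m}$ law remains valid once the distance to the boundary is replaced by a transport distance between the *noisy* classes.
- We show that the worst-case loss from using one classifier for all $m\in[m_1,m_2]$ is $\Theta((m_2/m_1)^{1/4})$. When $1\ll m_1\ll m_2$, it is asymptotic to
$$\left(\frac{\bar m\,(1-\bar m/d)}{4m_1}\right)^{1/4},\qquad \bar m=\min(m_2,d/2).$$
For datasets of $N$ points, the worst-case loss over all regimes is $\Theta(\min(N^{1/d},d^{1/4}))$.

The bounds of [2] have been extended to other noise models [3] and other subspaces [4], mostly under flatness or smoothness assumptions. Without such assumptions, errors under Gaussian noise imply nearby adversarial examples [5], and randomized smoothing converts robustness to Gaussian noise into adversarial robustness [6]. Our Corollary 1 extends this conversion to every pair of regimes. The optimal adversarial risk has been characterized by optimal transport [7, 8], and we borrow the use of duality from these works. They treat one perturbation model at a time, as does the interpolation between average and worst case in [9]. Trade-offs between *different norms* are known [10, 11], and our dataset is a variant of the concentric spheres in [10]. Here the norm is Euclidean throughout, and only the randomness of the perturbation changes. Finally, a symmetry argument for pairs of points shows that no classifier resists an unbounded adversary in a random subspace [12]. Our impossibility proofs use a quantitative argument of the same kind. We are not aware of earlier bounds on the cost of being robust in several semi-random regimes at once.

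## 2 Definitions and notations

Let $d\ge2$. A *dataset* $\mathscr D\subset\mathbb R^d$ is a disjoint union of $L\ge2$ nonempty compact classes, and $y(x)$ is the label of $x\in\mathscr D$. A *classifier* is any Borel map $f:\mathbb R^d\to\{1,\dots,L\}$. Following [2], the robustness at $x$ along a subspace $\mathcal S$ is
$$\|r^*_{\mathcal S}(x)\|=\inf\{\|r\|:\ r\in\mathcal S,\ f(x+r)\ne y(x)\}.$$
Norms are Euclidean, and random subspaces are uniformly distributed. We write $V$ for a uniform unit vector and $g$ for a standard Gaussian vector. Events asserting that a perturbation exists are analytic, hence measurable.

Fix a failure probability $0<\delta\le0.01$. Unless stated otherwise, constants $c,C$ and implied constants depend only on $\delta$. With $\mathcal S$ random of dimension $m$, define
$$\rho_m(f)=\sup\big\{\rho:\ \mathbb P(\|r^*_{\mathcal S}(x)\|<\rho)\le\delta\ \text{ for all }x\in\mathscr D\big\},\qquad \rho_m^*=\sup_f\rho_m(f).$$
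Both are nonincreasing in $m$. We use two further notions.

- **Attainable levels.** Numbers $(a_m)$ are *attainable* if a single classifier has $\rho_m(f)\ge a_m$ for all the indices $m$ considered.
- **Price of simultaneous robustness.** For $1\le m_1\le m_2\le d$, this is
$$\Lambda(m_1,m_2,d)=\sup_{\mathscr D}\ \inf_f\ \max_{m_1\le m\le m_2}\frac{\rho_m^*}{\rho_m(f)}.$$

Two quantiles stand in for $\sqrt{m/d}$. Let $\bar s_m$ be the $(1-\delta)$-quantile of $\|\mathbf P_{\mathcal S}e\|$, where $e$ is a unit vector. For $m\ge5$, let $s_m\in(0,1)$ be the median length of the projection of a unit vector of $\mathbb R^{d-2}$ onto a random subspace of dimension $m-3$. The squared projection onto $k$ random dimensions is a Beta variable, whose variance is at most $2/k$ times its squared mean. The inequalities of Chebyshev and Markov therefore give
$$s_m,\ \bar s_m=\big(1+O(m^{-1/2})\big)\sqrt{m/d},\qquad \bar s_m\le\sqrt{m/(\delta d)}.\tag{1}$$
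We also set
$$\chi(s)=\begin{cases}\sqrt{1-s^2},&0\le s\le1/\sqrt2,\\ 1/(2s),&1/\sqrt2\le s\le1.\end{cases}$$
This function is Lipschitz, takes values in $[1/2,1]$, and $s\chi(s)$ is nondecreasing.

## 3 Robustness of affine and spherical classifiers

We begin with a dataset on which the two natural classifiers have opposite strengths. Fix a unit vector $e$ and a height $h>0$. In the dataset $\mathscr D_h$, class 1 is the origin and class 2 is the raised sphere
$$\{he+u:\ u\perp e,\ \|u\|=1\}.$$

**Proposition 1.** *The following hold on $\mathscr D_h$.*

*(a) The affine classifier with boundary $\langle e,x\rangle=h/2$ has $\rho_m\ge h/(2\bar s_m)$.*

*(b) The classifier that assigns label 1 exactly when $\|x\|<\chi(\bar s_m)$ has $\rho_m\ge\chi(\bar s_m)$.*

*(c) Let $5\le n\le d$ and $3/\sqrt d\le h\le s_n$. Every classifier satisfies*
$$\rho_n(f)\le h/s_n\qquad\text{or}\qquad\rho_1(f)\le\sqrt{1+h^2/s_n^2}.$$

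All proofs are given in the appendix. For $h=d^{-1/4}$ and $n=d$, the orders of magnitude are as follows.

| Boundary | Random noise, $\rho_1$ | Adversarial noise, $\rho_d$ |
|---|---|---|
| Hyperplane | $d^{1/4}$ | $d^{-1/4}$ |
| Sphere of radius $1/2$ | $1$ | $1$ |

Part (c) shows that there is no compromise between the two rows. Once a classifier has slightly more than twice the adversarial robustness of the hyperplane, its robustness to random noise falls to $O(1)$. Classifiers that satisfy the curvature condition of [2] for $m=1$ at every datapoint have $\rho_1=\Omega(\sqrt d\,\rho_d)$. They are therefore limited to $\rho_d=O(d^{-1/4})$, although $1/2$ is possible.

## 4 Robustness of general classifiers

### 4.1 The noisy margin

Our replacement for curvature is a property of the data. Let $I_a(x,v)=\{x+tv:0\le t\le a\}$ be the segment swept by noise of size at most $a$ in direction $v$. A *coupling* is a random quadruple $(X,V,X',V')$ such that:

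- $X$ and $X'$ are datapoints with different labels;
- $V$ is a uniform unit vector independent of $X$, and $V'$ is a uniform unit vector independent of $X'$.

Any other dependence is allowed. The *noisy margin* is
$$\Delta(a,b)=\inf_{\text{couplings}}\ \mathbb E\,\operatorname{dist}\big(I_a(X,V),\,I_b(X',V')\big).$$
It is symmetric, continuous, and nonincreasing in each argument. The value $\Delta(0,0)=2\rho_d^*$ is the smallest distance between two classes.

On $\mathscr D_h$ we have $\Delta(0,0)>1$, whereas $\Delta(1,0)=O(h+d^{-1/2})$. Indeed, unit noise typically carries the origin close to some point of class 2.

### 4.2 Attainable robustness to random and semi-random noise

**Theorem 1.** *There is a constant $C$ such that, for every dataset and all $a_1\ge\dots\ge a_d>0$:*

*(a) If $(a_m)$ is attainable, then for all $m$,*
$$a_m\le C\sqrt{d/m}\ \Delta(a_1/2,\,a_m/2).$$

*(b) Conversely, $(a_m)$ is attainable if for all $m$,*
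$$a_m\le C^{-1}\sqrt{d/m}\ \Delta(a_1,\,a_m).$$

The two conditions agree up to multiplying the sequence by a constant. The factor $\sqrt{d/m}$ of [2] is thus correct for arbitrary classifiers, but it multiplies a margin that depends on $a_1$. The more random noise a classifier is asked to tolerate, the less margin is left for the other regimes.

**Corollary 1.** *For every dataset and every $n$, there is a classifier with*
$$\rho_m(f)\ge c\,\rho_n^*\min\big(1,\sqrt{n/m}\big)\qquad\text{for all }m.$$
*In particular, $c\sqrt{n/m}\,\rho_n^*\le\rho_m^*\le\rho_n^*$ whenever $n\le m$.*

The next result supplies precise constants for large $m$.

**Theorem 2.** *(a) For every dataset, $m\ge5$ and $a,b\ge0$,*
$$\Delta(a,a)\ge2s_m(\rho_m^*-a)-\frac{2a}{\sqrt{d-1}},\tag{2}$$
$$\Delta(a,b)\ge s_m\big(\rho_m^*-\chi(s_m)\,a-b\big)-\frac{a+b}{\sqrt{d-1}}.\tag{3}$$

*(b) For $0<\varepsilon\le1$ there is $K=K(\varepsilon,\delta)\ge1$ with the following property. Let $\mathcal M\subseteq\{1,\dots,d\}$, let $a_m>0$ for $m\in\mathcal M$, and put $\ell_m=a_m\sqrt{\max(m,K)/d}$. Then $(a_m)_{m\in\mathcal M}$ is attainable provided that*
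$$\Delta(a_m,a_n)\ge(1+\varepsilon)(\ell_m+\ell_n)\qquad\text{for all }m,n\in\mathcal M.\tag{4}$$

For a single regime, let $R_m$ solve $R_m=\frac12\sqrt{d/m}\,\Delta(R_m,R_m)$. As $m\to\infty$, Theorem 2 gives
$$(1-o(1))R_m\le\rho_m^*\le(2+o(1))R_m .$$

## 5 The price of simultaneous robustness

Our main result states that the datasets of Section 3 are the worst possible ones.

**Theorem 3.** *For all $1\le m_1\le m_2\le d$,*
$$c\,(m_2/m_1)^{1/4}\le\Lambda(m_1,m_2,d)\le C\,(m_2/m_1)^{1/4}.$$
*If $m_1\to\infty$ and $m_2/m_1\to\infty$, then, with $\bar m=\min(m_2,d/2)$,*
$$\Lambda(m_1,m_2,d)=(1+o(1))\left(\frac{\bar m\,(1-\bar m/d)}{4m_1}\right)^{1/4}.$$
*The lower bounds hold with two classes, and involve only the two regimes $m_1$ and $m_2$.*

In particular, $\Lambda(1,d,d)=\Theta(d^{1/4})$. To leading order, the price stops growing at $m_2=d/2$, where it equals $\frac12(d/m_1)^{1/4}$. An adversary that controls half of the dimensions is thus as costly to accommodate as one that controls all of them.

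The dataset $\mathscr D_h$ is infinite. The last result shows how many points a conflict requires.

**Theorem 4.** *If the supremum defining $\Lambda(1,d,d)$ is restricted to datasets with at most $N\ge2$ points, its value is $\Theta(\min(N^{1/d},d^{1/4}))$.*

On a training set of size $e^{O(d)}$, some classifier is therefore within a constant factor of the optimum in every regime. This remains true when no such classifier exists for the classes from which the points were drawn.

## 6 Conclusion

The $\sqrt{d/m}$ law extends to arbitrary classifiers when it is stated in terms of the noisy margin. Its consequence for flat boundaries, that all noise regimes improve together, does not extend. Serving every regime with one classifier can cost a factor of order $d^{1/4}$, and never costs more.

We obtain the leading constant of the price only when $m_1\to\infty$; for fixed $m_1$ we obtain its order. Our classifiers come from a duality argument, and we make no claim that they can be learned efficiently.

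## References

[1] C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.

[2] A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard. Robustness of classifiers: from adversarial to random noise. NIPS, 2016.

[3] J.-Y. Franceschi, A. Fawzi, O. Fawzi. Robustness of classifiers to uniform $\ell_p$ and Gaussian noise. arXiv:1802.07971.

[4] E. Dohmatob, C. Guo, M. Goibert. Origins of low-dimensional adversarial perturbations. arXiv:2203.13779.

[5] N. Ford, J. Gilmer, N. Carlini, D. Cubuk. Adversarial examples are a natural consequence of test error in noise. arXiv:1901.10513.

[6] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. arXiv:1902.02918.

[7] A. N. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.

[8] M. S. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. arXiv:1912.02794.

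[9] A. Robey, L. Chamon, G. Pappas, H. Hassani. Probabilistically robust learning: balancing average- and worst-case performance. arXiv:2202.01136.

[10] M. Khoury, D. Hadfield-Menell. On the geometry of adversarial examples. arXiv:1811.00525.

[11] F. Tramèr, D. Boneh. Adversarial training and robustness for multiple perturbations. NeurIPS, 2019.

[12] M.-F. Balcan, A. Blum, D. Sharma, H. Zhang. An analysis of robustness of non-Lipschitz networks. JMLR, 2023.

[13] G.-C. Rota. An "Alternierende Verfahren" for general positive operators. Bull. Amer. Math. Soc. 68, 1962.

[14] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 1985.

[15] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.

## Appendix

Two auxiliary Gaussian estimates, Lemmas 4 and 5, are deferred to Section A.5.

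### A.1 Proof of Proposition 1 (the example)

For a three-dimensional linear subspace $\Pi$, the *ring* with center $q$ and radius $z\ge0$ is
$$\Sigma(q,z)=\{q+\zeta:\ \zeta\perp\Pi,\ \|\zeta\|=z\}.$$
It carries the uniform probability measure.

**Lemma 1.** *Let $5\le m\le d$, and let $\mathcal S$ be random of dimension $m-1$. Suppose that $p\in\Pi$ and $\|p\|\le s_m\sqrt{\|p\|^2+z^2}$. Then $\mathcal S$ meets any Borel subset of $\Sigma(p,z)$ of measure $\mu$ with probability at least $\mu/2$.*

*Proof.* If $z=0$, then $p=0$ and the claim is trivial. Otherwise write $p=\|p\|e'$ with $e'\in\Pi$ a unit vector, and let $H=\mathbb Re'\oplus\Pi^\perp$. Then $\dim H=d-2$, and $\mathcal S\cap H$ is a random subspace of $H$ of dimension $m-3\ge2$. On its unit sphere, $\langle e',\cdot\rangle$ takes every value between $0$ and $\|\mathbf P_{\mathcal S\cap H}e'\|$. Hence $\mathcal S$ meets the ring with probability at least $1/2$.

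Now apply an independent uniform orthogonal map that fixes $\Pi$ pointwise. It preserves the law of $\mathcal S$, and sends any given point of the ring to a uniform point of the ring. ∎

*Proof of (a).* At every datapoint, $\|r^*_{\mathcal S}\|=h/(2\|\mathbf P_{\mathcal S}e\|)$. ∎

*Proof of (b).* Write $s=\bar s_m$. The bound is clear at the origin. A point $x$ of class 2 has $\|x\|\ge1$, and $\|\mathbf P_{\mathcal S}x\|\le s\|x\|$ with probability at least $1-\delta$. On this event, let $r\in\mathcal S$ have norm $\xi\|x\|$ with $\xi\le\chi(s)$. Then
$$\|x+r\|^2\ge\|x\|^2(1-2s\xi+\xi^2)\ge\chi(s)^2.$$
The last step holds because the quadratic has minimum $1-s^2$ and, when $s\ge1/\sqrt2$, decreases on $[0,\chi(s)]$ to the value $\chi(s)^2$. ∎

*Proof of (c).* Put $\xi=h/s_n\le1$, $z=\xi\sqrt{1-s_n^2}$ and $R=\sqrt{1+z^2}\le\sqrt2$. Suppose that $\rho_n(f)>\xi$.

Fix $\eta\in[0,h]$, a datapoint $x=he+u$, and $\Pi\ni e,u$. The ring $\Sigma(\eta e+u,z)$ lies within distance $\xi$ of $x$. By Lemma 1 with $p=(\eta-h)e$, at most a fraction $2\delta$ of it has label 1. This ring is contained in
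$$T_\eta=\{\eta e+\zeta:\ \zeta\perp e,\ \|\zeta\|=R\}.$$
Averaging over the rotations that fix $e$ shows that at least a fraction $1-2\delta$ of $T_\eta$ has label 2.

Let $V_1=\langle V,e\rangle$. The line $\mathbb RV$ meets $T_\eta$ for $\eta=R|V_1|/\sqrt{1-V_1^2}$. Given $\eta$, the intersection point is uniform on $T_\eta$. With probability at least $1/2$ we have $V_1^2\le2/d$, and then $\eta^2\le4/(d-2)\le h^2$. So, with probability at least $(1-2\delta)/2>\delta$, the line contains a point of label 2 with norm at most $\sqrt{R^2+h^2}=\sqrt{1+\xi^2}$. ∎

### A.2 Proof of Theorems 1(a) and 2(a) (limits on every classifier)

Fix $f$, $m\ge5$ and a finite $\rho\le\rho_m(f)$. Let $\mathcal S$ be random of dimension $m-1$. Call a pair $(x,v)$ *safe* if
$$\mathbb P\big(\|r^*_{\mathbb Rv+\mathcal S}(x)\|<\rho\big)\le1/10 .$$
By Markov's inequality, $(x,V)$ is safe with probability at least $0.9$ for each $x\in\mathscr D$.

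Suppose that $\Pi$ contains $v$ and $q-x$. Call $\Sigma(q,z)$ *accessible* from $(x,v)$ if its points are at distance less than $\rho$ from $x$, and some $Y\in x+\mathbb Rv$ satisfies
$$\|q-Y\|\le s_m\sqrt{\|q-Y\|^2+z^2}.\tag{5}$$
Lemma 1 with $p=q-Y$ gives the following fact.

> $(\ast)$ If a ring is accessible from a safe pair $(x,v)$, then at least $4/5$ of it has label $y(x)$.

*Proof of Theorem 2(a).* Let $(x,v)$ and $(x',v')$ be safe pairs with different labels, and choose $\Pi\ni v,v',x'-x$. By $(\ast)$, no ring is accessible from both. Take $Y=x+tv\in I_a(x,v)$ and $Y'\in I_b(x',v')$. Write $w=\|Y-Y'\|$, $s=s_m$ and $\chi=\chi(s)$.

*First ring.* Let $a=b$. Take $q=(Y+Y')/2$, $\xi=w/(2s)$ and $z=\xi\sqrt{1-s^2}$. Condition (5) holds for both $Y$ and $Y'$, and the ring lies within $a+\xi$ of both $x$ and $x'$. Hence $a+\xi\ge\rho$, that is,
$$w\ge2s(\rho-a).\tag{6}$$

*Second ring.* Let $\xi_0=ts$ if $s\le1/\sqrt2$, and $\xi_0=t/(2s)$ otherwise. In both cases,
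$$\xi_0\le\chi t,\qquad (t-s\xi_0)^2+(1-s^2)\xi_0^2=\chi^2t^2.$$
Take $q=Y-s\xi_0v$, $\xi=\xi_0+w/s$ and $z=\xi\sqrt{1-s^2}$. Since $q$ lies on $x+\mathbb Rv$, condition (5) holds for $(x,v)$, and the ring lies within $\chi t+w/s$ of $x$. Since $\|q-Y'\|\le s\xi$, condition (5) also holds for $(x',v')$, and the ring lies within $b+\xi$ of $x'$. Both distances are at most $\chi a+b+w/s$, so
$$w\ge s(\rho-\chi a-b).\tag{7}$$

*Passing to couplings.* Define the continuous function
$$\theta_a(x,v)=\inf\big\{\|x-\tilde x\|+a\|v-\tilde v\|:\ (\tilde x,\tilde v)\text{ safe},\ y(\tilde x)=y(x)\big\}.$$
For fixed $x$, the distance from $V$ to the set of safe directions is 1-Lipschitz and has median $0$. By the Poincaré inequality on the sphere, its variance is at most $1/(d-1)$. A mean and a median differ by at most one standard deviation, so $\mathbb E\,\theta_a(x,V)\le a/\sqrt{d-1}$.

Let $w_0$ be the right-hand side of (6) or (7). For any coupling,
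$$\operatorname{dist}\big(I_a(X,V),I_b(X',V')\big)\ge w_0-\theta_a(X,V)-\theta_b(X',V').$$
Taking expectations and letting $\rho\to\rho_m^*$ proves (2) and (3). ∎

Theorem 1(a) follows from the next lemma, with $a=a_1$ and $b=a_m$. The lemma also shows that $\rho_1^*$ is finite.

**Lemma 2.** *Let $0<b\le a<\infty$, with $a\le\rho_1(f)$ and $b\le\rho_m(f)$. For every coupling, with probability at least $1/2$,*
$$\operatorname{dist}\big(I_{a/2}(X,V),I_{b/2}(X',V')\big)\ge c\,b\sqrt{m/d}.$$

*Proof.* Put $\sigma=b/(10\sqrt d)$. Call $(x,v)$ *stable* if
$$\mathbb P\big(f(Y+\sigma g)\ne y(x)\big)\le0.29\qquad\text{for all }Y\in I_{a/2}(x,v).$$

We first show that $(x,V)$ is stable with probability at least $0.77$. The rays from $x$ that meet a wrong label at distance less than $a$ have their directions in a Borel cone $W$ of Gaussian measure at most $0.01$. Let $0\le t\le a/2$. If $x+tv+\sigma g$ has a wrong label, then $tv+\sigma g\in W$ or $\sigma\|g\|\ge a/2$. The second event has probability at most $0.04$. By Lemma 4 and Markov's inequality, for a set of directions $v$ of measure at least $0.77$, the first event has probability at most $1/4$ for all $t$.

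*Small $m$.* With probability at least $0.54$, both $(X,V)$ and $(X',V')$ are stable. For $Y,Y'$ on the two segments, the laws of $Y+\sigma g$ and $Y'+\sigma g$ are then at total variation distance at least $0.42$. This distance is at most $\|Y-Y'\|/(\sigma\sqrt{2\pi})$, so $\|Y-Y'\|\ge\sigma$. This proves the lemma for $m$ below any fixed constant $m_0$.

*Large $m$.* With probability at least $0.67$, the pair $(X,V)$ is stable and $(X',V')$ is safe for $\rho=b$. Fix such pairs $(x,v)$ and $(x',v')$, and choose $\Pi\ni v,v',x'-x$. Suppose that points $Y,Y'$ of the two segments satisfy $\|Y-Y'\|\le\sigma\sqrt m/4$.

Write $g=g_\Pi+g_\perp$. If $m\ge m_0$ and $m_0$ is large, then $s_m\ge0.9\sqrt{m/d}$, and with probability at least $0.99$,
$$\|g_\Pi\|\le\sqrt m/4,\qquad0.9\sqrt d\le\|g_\perp\|\le2\sqrt d .$$
Given such $g_\Pi$ and $\|g_\perp\|$, the point $Y+\sigma g$ is uniform on the ring with $q=Y+\sigma g_\Pi$ and $z=\sigma\|g_\perp\|$. We have $\|q-Y'\|\le\sigma\sqrt m/2\le s_mz$, and the ring lies within $b/2+2.5\,\sigma\sqrt d<b$ of $x'$. It is therefore accessible from $(x',v')$.

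By $(\ast)$, the point $Y+\sigma g$ has label $y(x')$ with probability at least $0.79$. This contradicts the stability of $(x,v)$. The segments are thus at least $\sigma\sqrt m/4$ apart. ∎

### A.3 Proof of Theorems 1(b) and 2(b) and Corollary 1 (construction of a classifier)

**Lemma 3.** *If $\eta+\eta'<\Delta(a,b)$, there are 1-Lipschitz functions $\phi_k,\psi_k$ on $\mathbb R^d$, for $1\le k\le L$, such that $\phi_k+\psi_l\le0$ whenever $k\ne l$, and every datapoint $x$ of label $k$ satisfies*
$$\mathbb E\min_{I_a(x,V)}\phi_k\ge\eta,\qquad\mathbb E\min_{I_b(x,V)}\psi_k\ge\eta'.$$

*Proof.* Let $\Omega=\mathscr D\times\mathbb S^{d-1}$, and let $\Gamma\subset\Omega^2$ be the compact set of pairs with different labels. Put $D(\omega,\omega')=\operatorname{dist}(I_a(\omega),I_b(\omega'))$. Let $\mathcal Z$ be the space of continuous functions $\alpha$ on $\Omega$ with $\mathbb E\,\alpha(x,V)=0$ for all $x$.

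A probability measure $\pi$ on $\Gamma$ is the law of a coupling exactly when both its marginals annihilate $\mathcal Z$. The probability measures on $\Gamma$ form a weakly compact convex set, so Sion's minimax theorem gives
$$\Delta(a,b)=\min_\pi\sup_{\alpha,\beta\in\mathcal Z}\int\big(D-\alpha(\omega)-\beta(\omega')\big)\,d\pi=\sup_{\alpha,\beta\in\mathcal Z}\min_\Gamma\big(D-\alpha(\omega)-\beta(\omega')\big).$$
Choose $\alpha,\beta\in\mathcal Z$ with $\alpha(\omega)+\beta(\omega')+\eta+\eta'\le D(\omega,\omega')$ on $\Gamma$. With maxima over $\omega\in\Omega$ of label $k$, set
$$\phi_k(Y)=\max_\omega\big[\alpha(\omega)+\eta-\operatorname{dist}(Y,I_a(\omega))\big],\qquad\psi_k(Y)=\max_\omega\big[\beta(\omega)+\eta'-\operatorname{dist}(Y,I_b(\omega))\big].$$
The triangle inequality gives $\phi_k+\psi_l\le0$ for $k\ne l$. On $I_a(x,v)$ we have $\phi_k\ge\alpha(x,v)+\eta$, which has mean $\eta$ over $v$. The same argument applies to $\psi_k$. ∎

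*Proof of Theorem 2(b).* Put $\varepsilon'=\varepsilon/3$.

*Selecting regimes.* Go through $\mathcal M$ in order of nonincreasing $a_m$. Keep the first index. Keep a later index if its $\ell_m$ exceeds $1+\varepsilon'$ times that of the last index kept. Call the kept indices $n_1,n_2,\dots$. Every $m\in\mathcal M$ then has an $i$ such that
$$a_m\le a_{n_i},\qquad\ell_m\le(1+\varepsilon')\ell_{n_i}.\tag{8}$$
Since $a_{n_1}$ is the largest radius, we also have, for all $m$ and $j$,
$$\ell_{n_j}\ge(1+\varepsilon')^{j-1}a_m\sqrt{K/d}.\tag{9}$$

*The classifier.* Put $\eta_{ij}=(1+\varepsilon')\ell_{n_i}+\varepsilon'\ell_{n_j}$. By (4), $\eta_{ij}+\eta_{ji}<\Delta(a_{n_i},a_{n_j})$. Let $\phi^{ij}_k,\psi^{ij}_k$ be given by Lemma 3 for $(a,b,\eta,\eta')=(a_{n_i},a_{n_j},\eta_{ij},\eta_{ji})$. Define
$$F_k=\max_i\min_j\min\big(\phi_k^{ij},\psi_k^{ji}\big),\qquad f=\operatorname*{argmax}_kF_k,$$
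with ties broken by the smallest label. Let $k\ne l$, and suppose that at some point the maxima defining $F_k$ and $F_l$ are attained at $i$ and $j$. Then $F_k+F_l\le\phi_k^{ij}+\psi_l^{ij}\le0$ there. Hence $f=k$ wherever $F_k>0$.

*Its robustness.* Fix a datapoint $x$ of label $k$, an index $m\in\mathcal M$, and $i$ as in (8). For a given $j$, let $\varphi$ be either $\phi_k^{ij}$ or $\psi_k^{ji}$. Then $\mathbb E\min_{I_{a_m}(x,V)}\varphi\ge\eta_{ij}$, and in particular $\varphi(x)>0$.

Let $B=\{r:\|r\|\le a_m,\ \varphi(x+r)\le0\}$. Suppose that $B$ is nonempty, and let $\mathcal V$ be the union of the rays through its points. For $r\in B$ and a unit vector $v$,
$$\min_{I_{a_m}(x,v)}\varphi\ \le\ \operatorname{dist}(r,[0,a_m]v)=\|r\|\operatorname{dist}(v,\mathbb R_+r)\ \le\ a_m\operatorname{dist}(v,\mathbb R_+r).$$
Taking the infimum over $r$, averaging over $v$, and using (8) and (9), we obtain
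$$\mathbb E\operatorname{dist}(V,\mathcal V)\ge\eta_{ij}/a_m\ge\sqrt{m/d}+\varepsilon'(1+\varepsilon')^{j-1}\sqrt{K/d}.$$
By Lemma 5 and a union bound over $j$ and $\varphi$, a random $m$-dimensional $\mathcal S$ meets one of the sets $B$ with probability at most
$$2\sum_{j\ge1}\exp\big(-\tfrac14\varepsilon'^2K(1+\varepsilon')^{2j-2}\big).$$
This is at most $\delta$ when $K$ is large. Outside this event, $F_k(x+r)>0$ for all $r\in\mathcal S$ with $\|r\|\le a_m$. ∎

*Proof of Theorem 1(b).* Take $\varepsilon=1$ above. By monotonicity and symmetry,
$$\Delta(a_m,a_n)\ge\max\big(\Delta(a_1,a_m),\Delta(a_1,a_n)\big)\ge CK^{-1/2}\max(\ell_m,\ell_n).$$
So (4) holds when $C\ge4\sqrt K$. ∎

*Proof of Corollary 1.* Let $\rho=\rho_n^*/2$. Lemma 2 with $a=b=\rho$ gives $\Delta(\rho/2,\rho/2)\ge c\rho\sqrt{n/d}$. For a small constant $c'\le1/2$, the sequence $a_m=c'\rho\min(1,\sqrt{n/m})$ then satisfies the condition of Theorem 1(b). ∎

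### A.4 Proof of Theorems 3 and 4 (the price)

Write $\chi_n=\chi(\sqrt{n/d})$ and $\lambda_0=\big(\bar m(1-\bar m/d)/(4m_1)\big)^{1/4}$. Since $s\chi(s)$ is nondecreasing,
$$2\lambda_0^2=\chi_{m_2}\sqrt{m_2/m_1}\ \ge\ \chi_n\sqrt{n/m}\qquad(m_1\le m\le n\le m_2).\tag{10}$$
In particular, $\lambda_0=\Theta((m_2/m_1)^{1/4})$.

*Proof of the upper bounds in Theorem 3.* Apply Corollary 1 with $n=\lceil\sqrt{m_1m_2}\,\rceil$. For $m\ge n$ we have $\rho_m^*\le\rho_n^*$, so the loss is at most $C\sqrt{m/n}$. For $m\le n$, the second assertion of the corollary gives $\rho_m^*\le C\sqrt{n/m}\,\rho_n^*$, so the loss is at most $C\sqrt{n/m}$. Both are $O((m_2/m_1)^{1/4})$.

For the leading constant, fix $0<\varepsilon\le1$, and put $\lambda=(1+2\varepsilon)\lambda_0$ and $a_m=\rho_m^*/\lambda$. Eventually $m_1\ge K$, so that $\ell_m=a_m\sqrt{m/d}$. We verify (4) for $m_1\le m\le n\le m_2$. We use (1) and $\lambda_0\to\infty$; all $o(1)$ terms are uniform in $m$, $n$ and the dataset.

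If $\ell_n\le2\lambda_0\ell_m$, then (2) gives, eventually,
$$\Delta(a_m,a_n)\ge\Delta(a_m,a_m)\ge(2-o(1))\lambda\ell_m\ge(1+\varepsilon)(1+2\lambda_0)\ell_m\ge(1+\varepsilon)(\ell_m+\ell_n).$$

If $\ell_n>2\lambda_0\ell_m$, then (10) gives
$$\chi_n\,a_m/a_n=\chi_n\sqrt{n/m}\ \ell_m/\ell_n<\lambda_0,$$
and so $a_m\le2\lambda_0a_n$. Inequality (3) in regime $n$ yields
$$\Delta(a_m,a_n)\ge s_na_n\big(\lambda-(1+o(1))\lambda_0-1\big)-\frac{(2\lambda_0+1)a_n}{\sqrt{d-1}}=(2\varepsilon-o(1))\lambda_0\ell_n .$$
This eventually exceeds $4\ell_n\ge(1+\varepsilon)(\ell_m+\ell_n)$.

By Theorem 2(b), eventually $\Lambda\le(1+2\varepsilon)\lambda_0$. ∎

*Proof of the lower bounds in Theorem 3.* Since $\Lambda\ge1$, we may assume that $m_2/m_1\to\infty$. Take $n=m_2$ and the dataset $\mathscr D_h$ with
$$h=2\lambda_0\sqrt{m_1/d}=\chi_n\sqrt{n/d}\,/\lambda_0 .$$
Then $h\sqrt d\to\infty$ and $h/s_n=(1+o(1))\chi_n/\lambda_0\to0$. Proposition 1(c) applies, and leaves two cases for any $f$.

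In the first case, $\rho_n(f)\le(1+o(1))\chi_n/\lambda_0$, whereas $\rho_n^*\ge(1-o(1))\chi_n$ by Proposition 1(b). The loss in regime $m_2$ is at least $(1-o(1))\lambda_0$.

In the second case, $\rho_{m_1}(f)\le\rho_1(f)\le1+o(1)$, whereas Proposition 1(a) gives
$$\rho^*_{m_1}\ge\lambda_0\sqrt{m_1/d}\,/\bar s_{m_1}.$$
By (1), the right-hand side is always at least $\sqrt\delta\,\lambda_0$, and it is $(1+o(1))\lambda_0$ when $m_1\to\infty$. ∎

*Proof of the upper bound in Theorem 4.* By Theorem 3, we may assume that $N^{1/d}\le d^{1/4}$. Then $T=(4N)^{1/(d-1)}$ is $O(N^{1/d})$. Fix $m$, and put $\rho=\rho_m^*/2$ and $b_m=\rho/(4T)$.

If $t\ge\rho/2$ and $\|x+tv-x'\|\le2b_m$, then $v$ makes an acute angle with $x'-x$ whose sine is at most $1/T$. Such directions form a cap of measure at most $T^{-(d-1)}=1/(4N)$. So, with probability at least $3/4$, the half-line $\{X+tV:t\ge\rho/2\}$ stays at distance at least $2b_m$ from every datapoint. It is then at distance at least $b_m$ from $I_{b_m}(X',V')$.

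Lemma 2 with $a=b=\rho$ controls the part $t\le\rho/2$ with probability at least $1/2$. Hence, for every $a$,
$$\Delta(a,b_m)\ge\tfrac14\min\big(b_m,\,c\rho\sqrt{m/d}\big)\ge c'b_m\sqrt{m/d}.$$
By Theorem 1(b), a small constant multiple of $(b_m)$ is attainable. ∎

*Proof of the lower bound in Theorem 4.* We may assume that $\min(N^{1/d},d^{1/4})\ge6$. Put $h=\max(d^{-1/4},6N^{-1/d})$, so that $3/\sqrt d\le h\le1$. Replace class 2 of $\mathscr D_h$ by an $h$-net of it, with at most $(3/h)^{d-1}\le N-1$ points. Proposition 1(a, b) and (1) give
$$\rho_d^*\ge\tfrac12,\qquad\rho_1^*\ge\tfrac h2\sqrt{\delta d}\ge\frac{\sqrt\delta}{2h}.$$
If $\rho_d(f)>2h$, then every point $\eta e+u$ with $0\le\eta\le h$, $u\perp e$ and $\|u\|=1$ has label 2. The last step in the proof of Proposition 1(c), with $R=1$, then gives $\rho_1(f)\le\sqrt2$. Every classifier therefore loses a factor $\Omega(1/h)$ in regime $1$ or in regime $d$. ∎

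### A.5 Useful results

The first result is an instance of Rota's martingale argument [13].

**Lemma 4.** *Let $W$ be a Borel cone of Gaussian measure at most $0.01$, and put $M(v)=\sup_{\tau\ge0}\mathbb P(\tau v+g\in W)$. Then $\mathbb E\,M(V)\le0.057$.*

*Proof.* Let $(Z_t)$ be the stationary Ornstein–Uhlenbeck process, with semigroup $P_t$. Because $W$ is a cone, $M(z)=\sup_tP_{2t}1_W(z)$. By continuity, $t$ may be restricted to positive rationals. Since $M(z)$ depends only on the direction of $z$, we have $\mathbb EM(V)=\mathbb EM(Z_0)$.

By reversibility and the Markov property,
$$Q_t:=P_t1_W(Z_t)=\mathbb P(Z_0\in W\mid Z_u,\ u\ge t).$$
This is a reverse martingale with values in $[0,1]$, and $P_{2t}1_W(Z_0)=\mathbb E[Q_t\mid Z_0]$. Doob's maximal inequality gives
$$\mathbb EM(Z_0)\le\mathbb E\sup_tQ_t\le\int_0^1\min(1,0.01/u)\,du=0.01(1+\ln100)<0.057.\qquad∎$$

The second result is a variant of Gordon's escape theorem [15]. We use his comparison theorem [14] in the following form. Let $(A_{ij})$ and $(B_{ij})$ be finite centered Gaussian arrays with $\mathbb EA_{ij}A_{kl}\ge\mathbb EB_{ij}B_{kl}$ for all indices, and with equality when $i=k$. Then, for any real numbers $c_{ij}$, the variable $\min_i\max_j(A_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(B_{ij}-c_{ij})$.

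**Lemma 5.** *Let $\mathcal V$ be a nonempty union of rays from the origin, with $\mathbb E\operatorname{dist}(V,\mathcal V)\ge\sqrt{m/d}+\tau$ for some $\tau>0$. A random $m$-dimensional subspace contains a nonzero point of $\mathcal V$ with probability at most $e^{-d\tau^2/4}$.*

*Proof.* Realize the subspace as the range of a $d\times m$ standard Gaussian matrix $G$, and put $J(G)=\min_{\|u\|=1}\operatorname{dist}(Gu,\mathcal V)$. Let $\gamma\in\mathbb R$, $g\in\mathbb R^d$ and $g'\in\mathbb R^m$ be further independent standard Gaussians. For $i=(u,z)\in\mathbb S^{m-1}\times\mathcal V$ and $j=w\in\mathbb S^{d-1}$, take
$$A_{ij}=\langle w,Gu\rangle+\gamma,\qquad B_{ij}=\langle w,g\rangle+\langle u,g'\rangle,\qquad c_{ij}=\langle w,z\rangle.$$
The covariances differ by $(1-\langle w,w'\rangle)(1-\langle u,u'\rangle)\ge0$, which vanishes when $u=u'$. Apply the comparison to finite index sets and take expectations. Letting the sets become dense, first in $j$ and then in $i$, gives
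$$\mathbb EJ(G)\ge\mathbb E\operatorname{dist}(g,\mathcal V)-\mathbb E\|g'\|=\mathbb E\|g\|\cdot\mathbb E\operatorname{dist}(V,\mathcal V)-\mathbb E\|g'\|.$$
The mean norm of a standard Gaussian vector in $\mathbb R^k$, divided by $\sqrt k$, increases with $k$ and exceeds $1/\sqrt2$. Hence $\mathbb EJ(G)\ge\tau\sqrt{d/2}$. Since $J$ is 1-Lipschitz, Gaussian concentration gives $\mathbb P(J(G)=0)\le e^{-d\tau^2/4}$. ∎
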